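# A localization threshold for weighted cuts in nearest neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many neighbors the BestWCut algorithm of Meilă and Pentney needs when it is run on a directed $k$-nearest neighbor graph. For perfectly separated, uniformly sampled clusters of dimension $d\le3$ without boundary, we show that its spectral embedding is consistent if and only if $k/n^{(4-d)/(4+d)}\to\infty$. Below this threshold the eigenvectors concentrate on a vanishing fraction of the data, although the true clustering has weighted cut zero. In dimension four and higher, any positive power of $n$ is enough.

## 1 Introduction

One of the most common asymmetric affinities is obtained by linking each data point to its $k$ nearest neighbors. The resulting matrix $A$ is usually symmetrized before clustering. The Laplacian of the symmetrized graph has a convergent spectrum as soon as $k\gg\log n$ [3], and it always identifies the connected components.

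Meilă and Pentney [13] proposed to work with $A$ itself. They relax the minimization of a directed weighted cut to an eigenproblem for the Hermitian part $H(B)$ of a weighted Laplacian $B$. Their algorithm, BestWCut, clusters the rows of the bottom eigenvectors. They note that asymptotic convergence is not guaranteed in general. Nearest neighbor graphs would seem to be the safest case, since all out-degrees are equal and almost every link is reciprocated.

Here we ask how large $k$ must be for this relaxation to see clusters that have no links between them. The answer is a power of $n$, which we determine with no logarithmic gap. For two concentric circles it is $n^{3/5}$. The obstruction is a form of Anderson localization caused by the few unreciprocated links.

## 2 Weighted Cuts in Nearest Neighbor Graphs

Let $A_{ij}=1$, written $i\to j$, if $j$ is one of the $k$ nearest neighbors of $i$. All out-degrees equal $k$. Hence the weighted normalized cut, the average cut and the evasion probability under the uniform distribution [13, Table 1] all give, up to a scalar, the same matrix $H(B)$:
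$$H=I-S,\qquad S=(A+A^T)/2k. \tag{2.1}$$

Our data consist of $K\ge2$ clusters. Each is an independent uniform Poisson sample, with $n$ expected points, on its own copy of the flat $d$-dimensional torus. Neighbors are sought within each copy. For $d=1$ this is, with high probability (w.h.p.), the nearest neighbor graph of $K$ concentric circles.

The matrix $H$ is block diagonal, and we take each eigenvector to be supported in one block. Let $Y$ contain orthonormal eigenvectors for the $K$ smallest eigenvalues, and let $\hat Y$ contain the normalized cluster indicators. We measure their agreement by
$$\Omega=\|\hat Y^TY\|_F^2\in[0,K].$$
Throughout, $d$ and $K$ are fixed, $n\to\infty$, and $\log^7n\le k\le n/\log^{3d}n$.

THEOREM 2.1. **(The localization threshold)** *Let $d\le3$ and $k_*=n^{(4-d)/(4+d)}$.*

*(a) If $k/k_*\to\infty$, then w.h.p. the columns of $Y$ are, up to order and sign, those of $\hat Y$ with every entry multiplied by $1+o(1)$. Thus $\Omega\to K$ in probability, and BestWCut with single linkage or optimal $K$-means returns the true clustering w.h.p.*

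*(b) If $k/k_*\not\to\infty$, then $\Omega$ does not tend to $K$ in probability.*

*(c) If $k/k_*\to0$, then w.h.p. some $o(n)$ rows of $Y$ carry all but $o(1)$ of $\|Y\|_F^2$, and $\Omega\to0$ in probability.*

*For $d\ge4$, the conclusion of (a) holds whenever $k\ge n^{\epsilon}$ for a fixed $\epsilon>0$.*

The thresholds are $n^{3/5}$, $n^{1/3}$ and $n^{1/7}$ in dimensions one, two and three. By contrast, the same algorithm applied to $A+A^T$ succeeds w.h.p. over our whole range of $k$.

**2.1 Where the exponent comes from** This paragraph is only motivation. Write $H=\mathcal L+V$, where $\mathcal L$ is the Laplacian of $S$ and $V$ is diagonal, with $V_i=(k-\mathrm{indegree}(i))/2k$. Measure lengths in neighborhood radii, so that the torus has side $L\asymp(n/k)^{1/d}$. The potential $V$ has size $k^{-1/2}$, but it is the divergence of a flow, so its large scale averages cancel. Its second order effect has size $1/k$ and does not cancel. The average of this effect over the torus fluctuates by $k^{-1}L^{-d/2}$, while the spectral gap of $\mathcal L$ is of order $L^{-2}$. The two are comparable when $k\asymp k_*$.

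## 3 Local estimates

Until further notice we consider one cluster $\omega=\{X_i\}$. We rescale the torus to side $L$ so that a unit ball contains $k$ points on average. For $d\le3$,
$$k/L^{2-d/2}\asymp(k/k_*)^{(4+d)/2d}. \tag{3.2}$$
The constants in $C$, $\lesssim$ and $\asymp$ depend only on $d$, $K$ and $\epsilon$.

Put $\langle y,y'\rangle=k^{-1}\sum_iy_iy_i'$, with norm $\|\cdot\|$. For $0\le t\le1$, the matrix $H_t=\mathcal L+tV$ has the bilinear form
$$q_t(y,y')=\frac1{2k^2}\sum_{i\to j}\big[(y_i-y_j)(y'_i-y'_j)+t(y_iy'_i-y_jy'_j)\big]. \tag{3.3}$$
We also define
$$\mathcal E_\psi(g,f)=\frac1{2k}\sum_{i,j}S_{ij}\psi_i\psi_j(g_i-g_j)(f_i-f_j),$$
and write $q_t(y)=q_t(y,y)$ and $\mathcal E(y)=q_0(y)$. If $H_t\psi=\lambda\psi$, direct expansion gives
$$q_t(g\psi,f\psi)-\lambda\langle g\psi,f\psi\rangle=\mathcal E_\psi(g,f). \tag{3.4}$$
When the graph is connected, the smallest eigenvalue of $H_t$ is simple. Its positive eigenvector is called the *ground state*.

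Tile the torus by equal cubical *cells* of diameter between $1/8$ and $1/4$, with a power of two cells along each side. We identify a cell $c$ with its center, and set
$$m_c^r(y)=\frac1k\sum_{X_i\in B(c,r)}y_i^2,\qquad e_c^r(y)=\min_{s\in\mathbf R}m_c^r(y-s).$$
The superscript is omitted when $r=10$. The local sampling error is
$$b_c=k^{-1/2}+k^{-1}\sup_B\big|\#(\omega\cap B)-\mathbf E\#(\omega\cap B)\big|,$$
where $B$ ranges over the balls contained in $B(c,20)$.

Call $\omega$ *regular* if every $b_c$ is at most $\beta=k^{-1/2}\log n$, and the average of $kb_a^2$ over the cells $a\in B(c,\log^2n)$ is at most $C_0$ for every $c$.

PROPOSITION 3.1. *For a suitable constant $C_0$, the sample is irregular with probability at most $\exp(-\log^2n/C)$.*

*Proof.* For $N$ independent points, the largest deviation of the count of a ball from its mean has expectation $O(\sqrt N)$, because balls have finite VC dimension [5, Chapters 3 and 4]. The bounded differences inequality and the Poisson tail bound then give $\mathbf P(\sqrt k\,b_c>s)\le Ce^{-s^2/C}$ for $s\le\sqrt k$. This handles the first condition. It also shows that the variables $kb_c^21_{\{b_c\le\beta\}}$ have a bounded exponential moment. They split into $O(1)$ families of independent variables, so Chernoff's bound handles the second condition. ∎

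Inserting or deleting a point changes each $b_c$ by at most $1/k$. All deterministic estimates below therefore also hold for samples within two such changes of a regular one.

PROPOSITION 3.2. *Let $\omega$ be regular and let $y$ be any vector.*

1. *Every cell has $\asymp k$ points. Links have length at most $1.1$, and $S_{ij}=1/k$ for distinct points within distance $1/2$. A point of $B(c,10)$ lies on $O(kb_c)$ unreciprocated links, so there $|V_i|\lesssim b_c$.*
2. *For $r\ge1$, $e_c^r(y)$ is at most $Cr^2$ times the part of $\mathcal E(y)$ due to links in $B(c,Cr)$. In particular $\sum_ce_c(y)\lesssim\mathcal E(y)$.*
3. *If $y$ has $kN$ nonzero entries and vanishes on at least half of $\omega$, then $\|y\|^2\lesssim(1+N)^{2/d}\mathcal E(y)$.*
4. *The sum of $k^{-2}|y_i^2-y_j^2|$ over the unreciprocated links in $B(c,10)$ is $\lesssim b_c\sqrt{e_c(y)m_c(y)}$.*
5. *$\sum_cb_c^2m_c(y)\lesssim\|y\|^2/k+o(1)\mathcal E(y)$.*
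6. *$|q_t(y)-\mathcal E(y)|\le\frac12\mathcal E(y)+C\|y\|^2/k$. Hence $-C/k\le\lambda_1(H_t)\le0$.*
7. *Suppose $X_i\in B(c,4)$ and $\sum_jS_{ij}w_j(y_i-y_j)=F$, with all $w_j\asymp1$. Then $y_i$ is within $C(\sqrt{e_c(y)}+|F|)$ of the mean of $y$ on $B(c,10)$.*

*Proof.* (1) Counting points in balls gives the cell counts. It also shows that each point of $B(c,15)$ has its $k$-th neighbor at distance $1+O(b_c)$. An unreciprocated link therefore has length $1+O(b_c)$, and the corresponding annulus has $O(kb_c)$ points.

(2) Any two points in the same or adjacent cells are linked. So $\mathcal E$ dominates the variances within cells and the squared differences of adjacent cell means. Apply the Poincaré inequality of a lattice cube to the cell means.

(3) For $r=C(1+N)^{1/d}$, the vector $y$ vanishes on half the points of every ball $B(c,r)$. Thus $m_c^r(y)\le2e_c^r(y)$. Sum over $c$ and use (2).

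(4) By (1), the sums of $k^{-2}(y_i-y_j)^2$ and $k^{-2}(y_i+y_j)^2$ over these links are $\lesssim b_ce_c(y)$ and $\lesssim b_cm_c(y)$. Apply Cauchy–Schwarz.

(5) Let $R=\log^2n$. Splitting $y$ into its mean on $B(c,R+10)$ and the remainder gives
$$\sum_{a\in B(c,R)}b_a^2m_a(y)\lesssim m_c^{R+10}(y)/k+\beta^2e_c^{R+10}(y).$$
Sum over $c$, divide by $R^d$, and use (2) and $\beta^2R^2\to0$.

(6) Reciprocated links cancel in the second term of (3.3). Combine (4), (2) and (5), and note that $q_t(\mathbf 1)=0$.

(7) Up to $O(|F|)$, the entry $y_i$ is an average of nearby entries with weights $O(1/k)$. ∎

Applied to an indicator vector, the first estimate in the proof of (4) shows that the two directions of every cut agree within a factor $1+O(\beta)$. The weighted cut itself is thus almost unchanged by symmetrization. The threshold is a property of the relaxation.

## 4 Recovery above the threshold

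Put $\rho=L^\gamma$, where $\gamma=2-d/2$ for $d\le3$ and $\gamma=\min(\epsilon,1)$ for $d\ge4$. By (3.2), the hypothesis of Theorem 2.1(a) gives $k/\rho\to\infty$, which we assume in this section. We show that a nearly constant ground state is insensitive to each data point, and then that concentration keeps it nearly constant as $t$ goes from $0$ to $1$.

For a vector $\psi>0$, let $\mu_a(f)$ be the $\psi$-weighted mean of $f$ on the cell $a$.

PROPOSITION 4.1. *There is a constant $\alpha\in(0,\gamma/2]$ with the following property. Let $\omega$ be regular, let $1\le\psi\le2$, and let $a,a'$ be distinct cells at distance $r$. Then*
$$|\mu_a(f)-\mu_{a'}(f)|^2\lesssim r^\gamma\mathcal E(f)\quad\text{for all }f. \tag{4.5}$$
*The vector $g$ of mean zero defined by $\mathcal E_\psi(g,\cdot)=\mu_a-\mu_{a'}$ satisfies*
$$\mathcal E(g)\lesssim r^\gamma,\qquad\|g\|\lesssim\rho\,(r/L)^\alpha. \tag{4.6}$$

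*Proof.* Compare the means of $f$ on balls of radii $1,2,4,\dots$ around $a$ and $a'$. Proposition 3.2(2) bounds the total difference by $C\sum_{2^j\le Cr}2^{j(1-d/2)}\sqrt{\mathcal E(f)}$. This proves (4.5), and taking $f=g$ bounds $\mathcal E(g)$. The bound on $\|g\|$ takes three steps.

*Level sets.* For a vector $w$, put $N(s)=\#\{w>s\}/k$. Suppose that, for some $\nu>0$ and all $s\ge0$,
$$\|(w-s)_+\|\le\Lambda(1+N(s))^{1/2+\nu}. \tag{4.7}$$
While $N(s)\ge1$, Chebyshev's inequality shows that increasing $s$ by $C\Lambda N(s)^\nu$ at least halves $N(s)$. Summing these increments, we find $s_*\lesssim\Lambda N(0)^\nu$ with $\|(w-s_*)_+\|\lesssim\Lambda$. Consequently the mean of $w_+$ on every cell is $\lesssim\Lambda(1+N(0))^\nu$.

*Harmonic functions.* Say that $u$ is harmonic at $i$ if $\sum_jS_{ij}\psi_j(u_i-u_j)=0$. Let $C_1$ be a large constant, and let $R\le L/4C_1$ be large. Suppose $u$ is harmonic with $0\le u\le1$ in $B(a,C_1R)$. We claim that its oscillation on $B(a,R/2)$ is at most $1-1/C$.

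Replacing $u$ by $1-u$ if necessary, assume $u\ge1/2$ on half the points of $B(a,3R)$. Let $\sigma>0$ be small and put $\tilde u=u+\sigma$. For $\zeta$ supported in $B(a,C_1R-2)$, testing the equation with $\zeta^2/\tilde u$ gives
$$\sum S_{ij}\psi_i\psi_j\,\tilde u_i\tilde u_j\Big(\frac{\zeta_i}{\tilde u_i}-\frac{\zeta_j}{\tilde u_j}\Big)^2=\sum S_{ij}\psi_i\psi_j(\zeta_i-\zeta_j)^2.$$
Choose $\zeta$ equal to $1$ on $B(a,C_1R/2)$ and $O(1/R)$-Lipschitz. Since $(\log x-\log y)^2\le(x-y)^2/xy$, Proposition 3.2(2) gives $e_a^{3R}(\log\tilde u)\lesssim R^d$. So $u<\sigma$ at only $O(kR^d/\log^2\sigma)$ points of $B(a,3R)$.

On that ball define $w=(1-u/\sigma)_+-\zeta'$, where $\zeta'(x)=\min\{1,\mathrm{dist}(x,B(a,R))/R\}$, and put $w=0$ elsewhere. For $s\ge0$, the vector $h=(w-s)_+$ is supported in $B(a,2R)$. As $(1-u/\sigma)_+$ is subharmonic,
$$\mathcal E(h)\le\mathcal E_\psi(w,h)\le-\mathcal E_\psi(\zeta',h)\lesssim R^{-1}\sqrt{N(s)\mathcal E(h)}.$$
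By Proposition 3.2(3), (4.7) holds with $\Lambda=C/R$ and $\nu=1/d$. The resulting bound on cell means, together with subharmonicity, gives
$$(1-u/\sigma)_+\lesssim|\log\sigma|^{-2/d}+1/R\quad\text{on }B(a,R/2).$$
For a small constant $\sigma$ and large $R$, we get $u\ge\sigma/2$ there, which proves the claim. By iteration, the oscillation of a function harmonic in $B(a,R)$ decreases by a factor $C(r/R)^{\alpha'}$ on passing to $B(a,r+1)$, for a constant $\alpha'>0$.

*Duality.* Let $u$ have median zero and solve $\mathcal E_\psi(u,\cdot)=\langle g,\cdot\rangle$. Then $\|g\|^2=\mu_a(u)-\mu_{a'}(u)$. For $h=(\pm u-s)_+$ we have $\mathcal E(h)\le\|g\|\|h\|$, and so
$$\|h\|\lesssim\|g\|(1+N(s))^{2/d}.$$
Since $2/d\le1/2+\gamma/d$, the first step shows that the cell means of $|u|$ are $\lesssim\rho\|g\|$. This proves (4.6) when $r\gtrsim L$.

Otherwise let $R=\sqrt{rL}$. Let $w$ solve the same equation as $u$ in $B(a,R)$ and vanish outside. The same argument bounds the cell means of $|w|$ by $CR^\gamma\|g\|$. The difference $u-w$ is harmonic in $B(a,R)$, hence pointwise $O(\rho\|g\|)$ there. The second step gives
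$$\|g\|^2\lesssim\big(R^\gamma+\rho(r/R)^{\alpha'}\big)\|g\|.$$
Take $\alpha=\min(\alpha',\gamma)/2$. ∎

Call two samples *adjacent* if they differ by one point. With $dz$ denoting the intensity measure, put
$$|\nabla F|^2=\int\big(F(\omega\cup z)-F(\omega)\big)^2dz+\sum_{z\in\omega}\big(F(\omega\setminus z)-F(\omega)\big)^2.$$
Let $\lambda=\lambda_1(H_t)$, let $U_a$ be the ordinary mean of the ground state on the cell $a$, and put $\delta=(\rho/k)^{1/4}\to0$.

PROPOSITION 4.2. **(The effect of one point)** *Suppose $\omega$ is regular and the ground state of $H_t$ can be scaled so that $1\le\psi\le2$. For distinct cells $a,a'$ at distance $r$,*
$$|\nabla\log(U_a/U_{a'})|\lesssim\delta^2(r/L)^\alpha,\qquad L^2|\nabla\lambda|\lesssim\delta^4.$$
*The first bound also holds for the change of $\log(U_a/U_{a'})$ between $\omega$ and any adjacent sample.*

*Proof.* Put $\xi_c=b_c+\sqrt{e_c(\psi)}$. We first show that every vector $g$ satisfies
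$$\sum_c\xi_c^2m_c(g)\lesssim\mathcal E(g)+\|g\|^2/k. \tag{4.8}$$
If $\bar g$ is the mean of $g$ on $B(c,10)$, the identity $\bar g\psi=g\psi-(g-\bar g)\psi$ gives
$$e_c(\psi)m_c(g)\lesssim e_c(g\psi)+e_c(g).$$
By (3.4) and Proposition 3.2(6), $\mathcal E(g\psi)\lesssim\mathcal E(g)+\|g\|^2/k$. Parts (2) and (5) of that proposition now give (4.8).

Let $\omega'$ differ from $\omega$ by a point $z$ in the cell $c$, and use primes for its quantities. A vector undefined at $z$ is given its value at the nearest other point. Set $f=\psi'/\psi$, and scale $\psi'$ so that $\max f=1$.

The two graphs differ in $O(k)$ links, all inside $B(c,4)$. Subtract the equation $q_t'(g\psi,\psi')=\lambda'\langle g\psi,\psi'\rangle'$ from (3.4), and use (3.3). We obtain
$$\big|\mathcal E_\psi(g,f)-(\lambda'-\lambda)\langle g\psi,\psi'\rangle\big|\lesssim\frac1k\Big[\operatorname{osc}(g\psi)+\max|g|\,\big(\operatorname{osc}\psi'+k^{-1}\big)\Big], \tag{4.9}$$
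where oscillations and maxima are taken over $B(c,4)$.

Taking $g=\mathbf 1$ gives $|\lambda'-\lambda|\langle\psi,\psi'\rangle\lesssim1/k$. Taking $g=f$ and using $\psi'\le\psi$ then gives $\mathcal E(f)\lesssim1/k$. This has two consequences.

First, $e_c(\psi')\lesssim e_c(\psi)+1/k$. Proposition 3.2(7), applied to the two eigenvalue equations, gives
$$\operatorname{osc}\psi+\operatorname{osc}\psi'\lesssim\xi_c.$$

Second, by (4.5), all weighted cell means of $f$ agree within $O(\delta^2)$. Some entry of $\psi'$ is at least $1$, so its eigenvalue equation forces one of these means to be $\gtrsim1$. Hence all of them are $\gtrsim1$, and $\langle\psi,\psi'\rangle\gtrsim L^d$. Returning to $g=\mathbf 1$, we get
$$|\lambda'-\lambda|\lesssim\xi_c/(kL^d). \tag{4.10}$$
Each cell has total weight $O(k)$ in $|\nabla\lambda|^2$, and $\sum_c\xi_c^2\lesssim L^d/k$ by (4.8). Thus $|\nabla\lambda|\lesssim k^{-1}L^{-d/2}$, which is the second assertion.

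Now use the vector $g$ of Proposition 4.1 in (4.9). Let $I_c$ indicate that $c$ is within distance $5$ of $a$ or $a'$. By Proposition 3.2(7),
$$\operatorname{osc}g\lesssim\sqrt{e_c(g)}+I_c,\qquad\max|g|\lesssim\sqrt{m_c(g)}+I_c.$$
Also $U'_a/U_a=\mu_a(f)+O(I_c/k)$, and likewise for $a'$. With (4.10), the change in $\log(U_a/U_{a'})$ is therefore at most
$$\frac Ck\Big[I_c+\sqrt{e_c(g)}+\xi_c\sqrt{m_c(g)}+\xi_cL^{-d/2}\|g\|\Big].$$
Square this, multiply by $k$ and sum over $c$. By (4.8) and (4.6), the result is
$$\lesssim k^{-1}\big(1+\mathcal E(g)+\|g\|^2/k\big)\lesssim\delta^4(r/L)^{2\alpha}.$$
This bounds both the squared gradient and each squared change. ∎

We use the following moment inequality [1, Section 4.7]: for a bounded function $F$ of a Poisson sample and $p\ge2$,
$$\mathbf E|F-\mathbf EF|^p\le(Cp)^{p/2}\,\mathbf E|\nabla F|^p. \tag{4.11}$$

PROPOSITION 4.3. **(The flat ground state)** *The ground state of $H$ satisfies $\max\psi/\min\psi\to1$ in probability. If $\bar\lambda$ is a median of $\lambda_1(H)$, then $L^2(\lambda_1(H)-\bar\lambda)\to0$ in probability.*

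*Proof.* On a regular sample, the eigenvalue equation at a maximum of $\psi$ gives $\sum_jS_{ij}(\psi_i-\psi_j)\lesssim\beta\psi_i$. Keep only the terms in the cell of $i$, and argue in the same way at a minimum. This yields
$$\max\psi/\min\psi\le(1+O(\beta))\max_aU_a/\min_aU_a. \tag{4.12}$$

Consider nested dyadic grids of cells, where the grid of level $j$ has $2^{jd}$ cells. Pair each new cell of level $j$ with a nearest cell of level $j-1$. For such a pair $\pi=(a,a')$ put
$$Z_\pi=\delta^{-1}2^{\alpha j/2}\log(U_a/U_{a'}).$$
Fix an even integer $p>2d/\alpha$, and set
$$\Psi=\sum_\pi Z_\pi^p,\qquad\chi=\min\{1,(2-\Psi)_+\}.$$
Put $\chi=Z_\pi=0$ if the graph is undefined or disconnected, or if a cell is empty. These quantities depend on $t$, and all estimates below are uniform in $t$.

If $\omega$ is regular and $\Psi\le3^p$, then (4.12) gives $\max\psi/\min\psi=1+O(\delta+\beta)$. Proposition 4.2 applies. It bounds both $|\nabla Z_\pi|$ and each single change of $Z_\pi$ by $\delta_\pi=C\delta2^{-\alpha j/2}$. Our choice of $p$ gives $\sum_\pi\delta_\pi^p\lesssim\delta^p$.

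Suppose $\omega$ is regular, and $\chi>0$ at $\omega$ or at an adjacent sample. Applying the preceding paragraph at that sample shows that $\Psi(\omega)\le3^p$. The Minkowski and Hölder inequalities then give
$$|\nabla\chi|\le p\sum_\pi(|Z_\pi|+\delta_\pi)^{p-1}\delta_\pi\lesssim\delta,\qquad|\nabla(\chi Z_\pi)|\lesssim\delta_\pi+\delta|Z_\pi|.$$
At all other regular samples these gradients vanish. At irregular samples their squares are $O(n+\#\omega)$, and the resulting contribution is negligible by Proposition 3.1.

Reflection through the midpoint of $a$ and $a'$ preserves the cells and the law of the sample, but it need not preserve the dyadic grids. We therefore center with medians. The reflection exchanges $U_a$ and $U_{a'}$, so $Z_\pi$ is symmetrically distributed. Since $\chi\ge0$, zero is a median of $\chi Z_\pi$. A median differs from the mean by at most the standard deviation, so (4.11) gives
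$$\operatorname{Var}\chi=o(1),\qquad\mathbf E[\chi^p\Psi]=\sum_\pi\mathbf E(\chi Z_\pi)^p\lesssim\delta^p+o(1). \tag{4.13}$$

The mean $\mathbf E\chi$ is continuous in $t$. It is $1-o(1)$ at $t=0$, where $\psi$ is constant. Suppose it equals $1-\eta$ at some $t$, for a fixed $\eta\in(0,1/4)$. Then $1/2<\chi<1$ w.h.p., and on this event $\Psi>1$. This contradicts (4.13). So $\chi\to1$ in probability at $t=1$, which proves the first assertion.

For the second, let $G$ be $L^2(\lambda-\bar\lambda)$ truncated to $[-1,1]$. On regular samples $|\nabla(\chi G)|\lesssim\delta$, so $\operatorname{Var}(\chi G)\to0$. Since $\chi\to1$ and $G$ has median zero, $G\to0$ in probability. ∎

*Proof of Theorem 2.1(a), including $d\ge4$.* By (3.4), Proposition 4.3 and the min-max principle, w.h.p.
$$\lambda_j(H)-\lambda_1(H)=(1+o(1))\lambda_j(\mathcal L)\quad\text{for all }j. \tag{4.14}$$
Proposition 3.2(2) gives $\lambda_2(\mathcal L)\gtrsim L^{-2}$. The smallest eigenvalues of the $K$ blocks agree within $o(L^{-2})$. So the columns of $Y$ are the $K$ ground states, and each is constant up to a factor $1+o(1)$.

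The rows of $\sqrt n\,Y$ are then within $o(1)$ of $K$ distinct unit coordinate vectors, one for each cluster. Single linkage recovers such groups exactly. Optimal $K$-means must put a center within $o(1)$ of each of these vectors, so it recovers them too. ∎

## 5 Localization below the threshold

Now let $d\le3$ and $k=O(\rho)$, and write $q=q_1$. We construct a change of the sample that is statistically hard to detect, but lowers the energy of any spread out eigenvector by more than $L^{-2}$.

Fix a nonzero smooth function $\varphi$ supported in $B(0,1/2)$. For a cell $c$ put
$$W_c=\sum_j\varphi(X_j-c)-\frac1k\sum_{X_i\in B(c,2)}\ \sum_{j:\,i\to j}\varphi(X_j-c).$$
Here neighbors are computed within $\omega\cap B(c,4)$, and $W_c=0$ if that set is too small. On a regular sample, $W_c=2\sum_jV_j\varphi(X_j-c)$. We say that $c$ carries a *ripple* of strength $M$ if $W_c\le-M\sqrt k$.

PROPOSITION 5.1. *For each fixed $M$, the probability of a ripple is at least some $p_M>0$ for all large $n$.*

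*Proof.* Take $c=0$. We may compute neighbors in a Poisson process on all of $\mathbf R^d$, since this changes $W_c$ with probability $o(1)$. Let $\mathcal B$ and $\mathcal S$ be the operators that average over unit balls and unit spheres.

Fix a sample point $x$, and let $r_x$ be the distance to its $k$-th neighbor. Compare the sum of $\varphi(X_j)-\mathcal S\varphi(x)$ over its neighbors with the same sum over the other points of $B(x,1)$. The sums differ in $\Delta$ terms, where $\mathbf E\Delta^2\lesssim k$. Given the distances from $x$, the directions are independent and uniform. So these terms are conditionally independent and bounded, with means $O(|r_x-1|)$. As $\mathbf E(r_x-1)^2\lesssim1/k$, the difference has expected absolute value $O(k^{1/4})$. The Mecke formula [12] gives
$$W_c=\sum_i(\varphi-\mathcal S\varphi)(X_i)-\frac1k\sum_{0<|X_i-X_j|\le1}\big(\varphi(X_j)-\mathcal S\varphi(X_i)\big)+O_P(k^{1/4}).$$

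Both sums have mean zero. In the chaos expansion of the double sum divided by $k$, the first order kernel is $\varphi-\mathcal{BS}\varphi+\mathcal B\varphi-\mathcal S\varphi$, and the second order term has variance $O(1)$. Hence
$$W_c=\sum_i\mathcal B(\mathcal S\varphi-\varphi)(X_i)+o_P(\sqrt k).$$
The function being summed has integral zero. It is not identically zero, because its Fourier transform is a product of three nonzero entire functions. Thus $W_c/\sqrt k$ has a nondegenerate Gaussian limit. ∎

PROPOSITION 5.2. **(The gain from a ripple)** *Fix $M$. Let $\Sigma$ be a set of cells at mutual distance at least $30$. Suppose that $\omega$ and $\omega'$ are regular and agree outside the balls $B(c,4)$, $c\in\Sigma$, and that each $c\in\Sigma$ carries a ripple of strength $M$ in $\omega'$. If $|\lambda|\lesssim1/k$, any vector $y$ on $\omega$ can be changed inside the balls $B(c,7)$ into a vector $y'$ on $\omega'$ with*
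$$q'(y')-\lambda\|y'\|^2\le q(y)-\lambda\|y\|^2+\sum_{c\in\Sigma}\Big[C\big(e_c(y)+b_c^2m_c(y)\big)-\frac{M^2}{Ck}m_c(y)\Big]. \tag{5.15}$$
*All quantities on the right refer to $\omega$.*

*Proof.* First replace $y$ on each $B(c,7)$ by its mean $\bar y_c$ over $B(c,10)$. By (3.3) and Proposition 3.2(4), this increases $q$ by at most $C\sum_{c\in\Sigma}(e_c(y)+b_c^2m_c(y))$.

Next replace $\omega$ by $\omega'$. Every changed link has both ends in one of the balls where the vector is constant, so $q$ does not change.

Finally add $\tau\bar y_c\varphi(\cdot-c)$ for each $c\in\Sigma$. Since $H\mathbf 1=V\mathbf 1$, each addition changes $q'$ by
$$\bar y_c^2\big(\tau W'_c/k+O(\tau^2)\big).$$
For $\tau=M/(C\sqrt k)$ this is at most $-M^2\bar y_c^2/(Ck)$, after enlarging $C$. Now use $\bar y_c^2\gtrsim m_c(y)-e_c(y)$ and $M^2/k\to0$.

The squared norm has changed by $O(\sum_{c\in\Sigma}m_c(y))$. Its effect is absorbed because $|\lambda|\lesssim1/k\le b_c^2$. ∎

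Fix a power of two $J\ge16$, and divide the torus into $J^d$ boxes of side $\ell=L/J$. For a box $Q$, let $sQ$ be its concentric dilate, and let $E_Q$ be the minimum of $q(y)/\|y\|^2$ over vectors supported in $3Q$.

We *plant ripples in $Q$* as follows. Divide the cells of $Q$ into $O(1)$ classes, so that cells in one class are at distance at least $30$. Choose a class uniformly, and select each of its cells independently with probability $\theta$. For each selected cell $c$, resample $B(c,4)$ conditionally on a ripple of strength $M$.

Given the class, the likelihood ratio is a product of independent factors $1-\theta+\theta1_{\rm ripple}/\mathbf P(\text{ripple})$. Hence the law $\mathbf P'$ of the new sample $\omega'$ satisfies
$$\mathbf E(d\mathbf P'/d\mathbf P)^2\le\exp(C\theta^2L^d/p_M). \tag{5.16}$$

Let $v$ be an eigenvector of the block for one of its $K$ smallest eigenvalues $\lambda$, scaled so that $\|v\|^2=L^d$. Call $Q$ *$\eta$-rich* if $\|v1_{3Q}\|^2\le\ell^d/\eta$ and at least $\eta\ell^d$ cells of $Q$ have $m_c(v)\ge\eta$.

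PROPOSITION 5.3. *There is $p_0>0$, depending only on $d$, and for each $\eta>0$ there is $M_0$, such that the following holds. Fix $M\ge M_0$, and suppose $\theta L^d\to\infty$ and $M^2\theta\ell^2/k\ge M_0^2$. If $\omega$ is regular, $Q$ is $\eta$-rich and $n$ is large, then with probability at least $p_0$ over the planting, either $\omega'$ is irregular or $E_Q(\omega')<\lambda$.*

*Proof.* We have $k=o(L^2)$. Proposition 3.2(6), tested on $K$ smooth bumps with well separated supports, therefore gives $|\lambda|\lesssim1/k$.

Let $y=\zeta v$, where $\zeta$ equals $1$ on $\frac32Q$, vanishes outside $2Q$ and is $O(1/\ell)$-Lipschitz. By (3.4),
$$q(y)-\lambda\|y\|^2\lesssim\ell^{d-2}/\eta.$$
Parts (6), (2) and (5) of Proposition 3.2 then give
$$\sum_c\big(e_c(y)+b_c^2m_c(y)\big)\lesssim\ell^d/(\eta k).$$

With probability bounded below in terms of $d$, the chosen class has $\gtrsim\eta\ell^d$ cells with $m_c(y)\ge\eta$. Condition on such a class. W.h.p. $\gtrsim\theta\eta\ell^d$ of these cells are selected. By Markov's inequality, with probability at least $3/4$ the positive terms in the sum (5.15) total $O(\theta\ell^d/(\eta k))$. When both events occur, the right side of (5.15) is at most
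$$\frac{C\ell^{d-2}}\eta+\frac{C\theta\ell^d}{\eta k}-\frac{M^2\eta^2\theta\ell^d}{Ck}.$$
This is negative if $M_0^2$ is a large multiple of $\eta^{-3}$. ∎

*Proof of Theorem 2.1(c).* Call two boxes *separated* if their dilates by $4$ are disjoint. Call $Q$ a *record* if there do not exist $K$ boxes $Q'$, separated from $Q$ and from each other, with $E_{Q'}\le E_Q$. There are at most $9^dK$ records. Otherwise we could choose $K+1$ pairwise separated records, and the one with the largest $E_Q$ would violate the definition.

Suppose that $\omega$ and $\omega'$ are regular, and that planting in $Q$ gives $E_Q(\omega')<\lambda$. Then $Q$ is a record in $\omega'$. Indeed, the boxes separated from $Q$ keep their values of $E_{Q'}$. If $K$ pairwise separated ones had $E_{Q'}<\lambda$, the min-max principle would give $\lambda_K<\lambda$ in $\omega$, which is impossible.

Now let $k/\rho\to0$, and choose
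$$\theta=L^{-d/2}\max\big\{\sqrt{k/\rho},\ 1/\log L\big\}.$$
Then $\theta L^d\to\infty$ and $\theta\ell^2/k\to\infty$, while $\theta^2L^d\to0$. By (5.16), the total variation distance between $\mathbf P'$ and $\mathbf P$ tends to zero. Proposition 5.3 therefore gives
$$\mathbf P(Q\text{ is a record})\ge p_0\,\mathbf P(Q\text{ is }\eta\text{-rich})-o(1).$$
Summing over $Q$, the expected number of $\eta$-rich boxes is at most $9^dK/p_0+o(1)$, whatever the fixed value of $J$.

Fix $\eta_0>0$, and suppose that at least $\eta_0L^d$ cells have $m_c(v)\ge\eta_0$. Then $\gtrsim\eta_0J^d$ boxes contain at least $\eta_0\ell^d/2$ such cells. At most $3^d\eta J^d$ boxes have $\|v1_{3Q}\|^2>\ell^d/\eta$. So for $\eta=\eta_0/C$, at least $\eta J^d$ boxes are $\eta$-rich. Since $J$ is arbitrary, the probability of this event tends to zero.

The cells with $m_c(v)<\eta_0$ carry a fraction $O(\eta_0)$ of $\|v\|^2$. Letting $\eta_0$ decrease slowly, we find that w.h.p. $o(n)$ points carry all but a fraction $o(1)$ of $\|v\|^2$. Every column of $Y$ is among the first $K$ eigenvectors of its block, so this applies to all of them. Cauchy–Schwarz now gives $\Omega\to0$. ∎

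*Proof of Theorem 2.1(b).* Pass to a subsequence with $k=O(\rho)$, and suppose that $\Omega\to K$ in probability. Each block contributes at most $1$ to $\Omega$, and it contributes $0$ if it supports no column of $Y$. So w.h.p. each block supports exactly one column, which must be its ground state. Moreover, the ground state $v$ of the first block satisfies $\|v-\mathbf 1\|^2=o(L^d)$. With $J=16$, every box is then $\eta$-rich for a fixed $\eta>0$.

Plant ripples independently in two separated boxes of the first cluster, with $\theta=L^{-d/2}$ and $M$ a sufficiently large constant. The bound (5.16) still holds, and its right side is bounded. In particular, the planted samples are regular w.h.p.

By symmetry, with probability at least $1/2$ the smallest eigenvalue of the first block was originally no larger than that of the second. By Proposition 5.3, with probability at least $p_0^2/2-o(1)$ the planted first block has two eigenvalues below the whole spectrum of the second. The blocks then cannot support one column each, so $\Omega\le K-1$.

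By (5.16) and Cauchy–Schwarz, the event $\Omega\le K-1$ also has probability bounded away from zero without planting. This is a contradiction. ∎

## 6 Relationship with other work

The asymptotic remarks in [13] refer to the fixed kernel setting, developed in [16], where neighborhoods do not shrink. For shrinking directed neighborhoods, limits of the generator were studied by Ting, Huang and Jordan [15] and by Perrault-Joncas and Meilă [14]. Hashimoto, Sun and Jaakkola [8] prove convergence of the random walk for $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, and of its stationary distribution under an equicontinuity assumption. These works allow general densities, but do not treat the eigenvectors of $H(B)$. Our threshold is smaller than $n^{2/(d+2)}$ by a power of $n$, and it comes with a matching converse.

Calder and García Trillos [3] prove spectral convergence of symmetrized nearest neighbor Laplacians for $k\gg\log n$ and $d\ge2$. Equation (4.14) shows that above the threshold, $H$ has the spectrum of a symmetrized Laplacian up to a shift and a factor $1+o(1)$. Theorem 2.1(c) shows that the eigenvectors of the two matrices behave quite differently below it.

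A localization transition with exponent $3/5$ was recently found for a different one-dimensional model, band random graphs [17]. The dimensions $d\le3$ are also those in which the Schrödinger operator with white noise potential has been constructed [11]. The particular difficulty here is that $V$ is a divergence and is determined by the same points as $\mathcal L$. Its effect appears only at second order, through (4.8) and Proposition 5.2.

Several tools are borrowed. The proof of Proposition 4.1 adapts the arguments of De Giorgi, Moser and Stampacchia [6]. Combining Green function bounds with concentration is a standard method of quantitative homogenization [7]. The comparison in section 2.1 is that of Imry and Ma [9], made rigorous for spin systems in [2]. Proving fluctuations by a nearly undetectable change of the sample follows Chatterjee [4], and (5.16) is the usual second moment computation for mixtures [10].

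## 7 Conclusions and Future Work

On a nearest neighbor graph, the directed and symmetrized weighted cuts are nearly equal, but their spectral relaxations are not. In dimension $d\le3$, the relaxation of [13] gives a consistent embedding of perfectly separated clusters exactly when $k\gg n^{(4-d)/(4+d)}$.

We have treated clusters of equal expected size, with uniform density and no boundary. The negative results show that the embedding fails even in this favorable setting. They do not exclude other ways of recovering the clusters, which here are simply the connected components. Extending the positive result to varying densities and unequal sizes is open. When $k/k_*$ tends to a positive constant, we expect the centered and rescaled spectrum to converge to that of the operator in [11], but we have not proved this.
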